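# Forecast evaluation using score distributions: propriety forces the average

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected proper scores are poor at discriminating the tails of probabilistic forecasts. This has motivated proposals to judge a forecast by the whole distribution of its score. We determine which functionals of this distribution still reward an honest forecaster.

With three or more outcomes, consider any continuous real-valued statistic whose joint law with the observation distinguishes the ideal forecast from its competitors. We show that it is a strictly proper scoring rule, up to a monotone change of scale for each outcome. Moreover, every strictly proper functional of that law which is continuous along mixtures ranks calibrated forecasts exactly as the mean of this rule does. For the distribution of the Continuous Ranked Probability Score (CRPS), we also remove the continuity assumption and characterize all proper functionals on laws with tail index below one. Only the order of magnitude of the tail of the score can overturn a ranking by the mean, and it does not detect a wrong tail in the forecast.

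## 1. Introduction

A probabilistic forecast $F$ of a quantity $Y$ is usually verified in two steps. Each forecast–observation pair is reduced to a number $S(F,y)$, and these numbers are averaged. The scoring rule $S$ is *proper* if $\mathbb E S(G,Y)\le \mathbb E S(F,Y)$ whenever $Y$ has law $G$, and *strictly proper* if equality forces $F=G$ (Savage, 1971; Gneiting and Raftery, 2007). In weather forecasting, the standard choice is

$$
\mathrm{CRPS}(F,y)=\int_{-\infty}^{\infty}\big(F(x)-\mathbf 1\{y\le x\}\big)^2dx=\big\|F-\mathbf 1\{y\le\cdot\}\big\|^2, \tag{1}
$$

where laws are identified with their distribution functions and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

Extreme events have cast doubt on the averaging step. Taillardat, Fougères, Naveau and de Fondeville (2023) showed that a forecast with the wrong tail can have an expected CRPS, weighted or not, arbitrarily close to the optimum. Brehmer and Strokorb (2019) obtained a corresponding result for general proper rules, and Allen et al. (2025) for families of rules. Taillardat et al. proposed to use the distribution of the CRPS instead. They built an index on it and called for a theory of scoring that does not rest on averages. Their simulations also show the difficulty, since some miscalibrated forecasts obtain a better index than the ideal one. The first question for such a theory is therefore which summaries of a score distribution are proper.

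The available answers concern particular summaries. Propriety is lost when a score is weighted by a function of the observation (Gneiting and Ranjan, 2011; Lerch et al., 2017). It is also lost when relative scores are averaged, arithmetically or geometrically (Murphy, 1973; Pohle et al., 2026). Shahroudi et al. (2025) study the expectation of a transformed proper score and find that the transformation must be affine. All these results start from a proper score and from a prescribed way of aggregating it.

In this work, we assume neither. Theorem 1 derives the existence and uniqueness of a proper scoring rule from the sole requirement that the ideal forecast cannot be imitated. Theorem 2 shows that the average of this rule is then forced. Theorem 2 needs a mild continuity assumption, which the functionals of Extreme Value Theory (EVT) typically violate. Theorem 3 therefore treats arbitrary functionals of the CRPS distribution and identifies exactly what they add to the mean.

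Some of the tools come from other fields. The duality between detectable deviations and incentives is familiar in mechanism design (Rochet, 1987; Rahman, 2024). The construction of a scale from an Archimedean order belongs to measurement theory (Krantz et al., 1971), and our use of a small auxiliary law resembles catalysis in resource theories (Fritz, 2017). Theorem 2 is related in spirit to Wakker (1988), who links violations of expected utility to an aversion to information. There the decision problem can be chosen freely, whereas here a single statistic is fixed.

Section 2 deals with general verification statistics and Section 3 with the CRPS. Section 4 discusses the scope of the results. The proofs are given in the appendices.

## 2. Limitations of score distributions for forecast evaluation

### 2.1. Criteria and propriety

We work in a prediction space (Gneiting and Ranjan, 2013). It consists of an observation $Y$ and a $\sigma$-algebra $\mathcal A$ describing the available information. The *ideal* forecast is $G=\mathcal L(Y\mid\mathcal A)$, and a *competitor* is any $\mathcal A$-measurable forecast $F$. A forecast is *calibrated* if $F=\mathcal L(Y\mid F)$. The law $\pi$ of $Y$ is the *climatology*.

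A *statistic* is a real-valued function $S(F,y)$, with no assumption of propriety or orientation. A long verification period reveals the joint law

$$
m_F=\mathcal L\big(S(F,Y),\,Y\big).
$$

A *criterion* is a function $\rho$ of this law, smaller values being better. Since $Y$ is kept, a criterion may condition on an extreme observation or make a comparison with the climatology.

**Definition 1.** A criterion is *proper* if $\rho(m_G)\le\rho(m_F)$ for every prediction space and every competitor. It is *strictly proper* if, in addition, the inequality is strict whenever $\mathbb P(F\ne G)>0$.

**Definition 2.** A statistic is *identifying* if, in every prediction space, $m_F=m_G$ implies $F=G$ almost surely.

In Sections 2.2 and 2.3, the observation takes values in $\{1,\dots,n\}$ with $n\ge3$, and $\mathcal A$ is finite. Forecasts belong to the set $\mathcal P$ of probability vectors with positive coordinates. We assume that each map $S_y:p\mapsto S(p,y)$ is continuous, and denote its range by $J_y$.

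### 2.2. Statistics that identify the ideal forecast

**Theorem 1.** *The following statements are equivalent.*

1. *The statistic $S$ admits a strictly proper criterion.*
2. *The statistic $S$ is identifying.*
3. *There are continuous, strictly monotone functions $\varphi_y:J_y\to\mathbb R$ such that*
$$T(p,y)=\varphi_y\big(S(p,y)\big) \tag{2}$$
*is a strictly proper scoring rule.*

*In this case, if $\psi_y:J_y\to\mathbb R$ are any functions such that $\psi_y(S(p,y))$ is a proper scoring rule, then $\psi_y=a\varphi_y+b_y$ for some constants $a\ge0$ and $b_1,\dots,b_n$.*

No regularity is required of the criterion, and $S$ need not be differentiable. Hamill (2001) showed that a faulty forecaster can reproduce the flat rank histogram of the ideal one. By Theorem 1, such an impostor exists for every continuous one-number diagnostic that is not a rescaled strictly proper score. For $S(p,y)=p_y$, the last assertion reduces to the classical uniqueness of the logarithmic score among local rules (Savage, 1971).

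### 2.3. Proper criteria and the mean score

Call $\rho$ *mixture-continuous* if $t\mapsto\rho((1-t)m+tm')$ is continuous on $[0,1]$ whenever $m$ and $m'$ have the same second marginal.

**Theorem 2.** *Let $S$ be identifying, let $T$ be the rule (2), and let $\rho$ be proper and mixture-continuous. For any two calibrated forecasts $F$ and $F'$ of $Y$,*

$$
\mathbb E\,T(F,Y)\le\mathbb E\,T(F',Y)\quad\Longrightarrow\quad\rho(m_F)\le\rho(m_{F'}). \tag{3}
$$

*If $\rho$ is strictly proper, the two inequalities are equivalent.*

The forecasts $F$ and $F'$ may rest on unrelated information. Together, Theorems 1 and 2 show that every strictly proper, mixture-continuous criterion of a continuous statistic has the form

$$
\rho(m_F)=h\big(\mathbb E\,T(F,Y),\ \pi\big) \tag{4}
$$

on calibrated forecasts, with $T$ strictly proper and $h$ strictly increasing in its first argument. Conversely, any criterion defined by (4) for all forecasts is strictly proper. The only freedom left is thus the one already used by skill scores, which normalize a mean score by a function of the climatology.

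The assumptions on $n$ and $S$ matter. If $n=2$, the statistic $S(p,y)=p_1$ records the whole forecast. The mean Brier score and the mean logarithmic score are then two strictly proper criteria of the same statistic, and they rank calibrated forecasts differently. The same happens for any $n$ if the statistic may be a pair of numbers.

The restriction to calibrated forecasts is also needed. For $S(p,y)=p_y$, every ideal forecast satisfies $\mathbb E(1/S)=n$. Adding the penalty $|\mathbb E(1/S)-n|$ to the mean logarithmic score therefore preserves strict propriety.

### 2.4. Real-valued observations

A verification method for real-valued or multivariate observations must handle those with finitely many possible values. Theorems 1 and 2 therefore apply to it on every finite set of at least three outcomes. If $S$ is continuous in the weights of finitely supported forecasts, a single family $(\varphi_y)$ serves for all these sets; see the end of Appendix A. For the CRPS, the conclusion extends to all calibrated forecasts. We write $W_1$ for the Wasserstein distance of order one.

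**Corollary 1.** *Let $S$ be the CRPS, and let $\rho$ be proper and mixture-continuous. Let $\pi$ have a finite mean and at least three support points. Suppose that $\rho$ is $W_1$-continuous at every law with second marginal $\pi$. Then (3) holds with $T=\mathrm{CRPS}$ for all calibrated forecasts of $Y\sim\pi$.*

The index of Taillardat et al. (2023) is based on a Cramér–von Mises distance between the law of the CRPS given $Y>u$ and a generalized Pareto reference. For a fixed reference, it satisfies these continuity assumptions when $\mathbb P(Y=u)=0<\mathbb P(Y>u)$. Hence no other continuous choice of distance or reference can make it proper without reducing it, on calibrated forecasts, to a function of the mean CRPS.

## 3. Proper functionals of the random CRPS

### 3.1. Tail regularity

A tail index is not mixture-continuous, so the results above say nothing about it. We now drop continuity altogether and consider criteria that depend on the law of $\mathrm{CRPS}(F,Y)$ alone.

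Let $\mathcal M$ be the set of laws on $[0,\infty)$ with a finite mean. In this section, a criterion is any map $\rho:\mathcal M\to[-\infty,\infty]$. Propriety refers to all prediction spaces in which $F$ and $G$ have finite means almost surely and finite expected CRPS.

For $\mu\in\mathcal M$, let $\bar\mu$ be its mean and let $Q_\mu(u)=\inf\{x:\mu((x,\infty))\le u\}$, $0<u<1$, be its upper quantile function. Let $\mathcal R$ be the set of laws $\nu$ for which there are $\gamma\in[0,1)$, $K\ge1$ and $u_0\in(0,1)$ such that

$$
0<Q_\nu(\lambda u)\le K\lambda^{-\gamma}Q_\nu(u),\qquad 0<\lambda\le1,\quad 0<u\le u_0. \tag{5}
$$

This class contains every bounded law other than $\delta_0$. By Potter's bounds, it also contains every law on $[0,\infty)$ in a domain of attraction with index below one (de Haan and Ferreira, 2006, Corollary 1.2.10 and Proposition B.1.9). This is the range of indices considered by Taillardat et al. (2023).

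### 3.2. The mean and the order of the tail

**Definition 3.** We write $\mu\lhd\nu$ if $\bar\mu<\bar\nu$ and $Q_\mu(u)=O(Q_\nu(u))$ as $u\to0$.

**Theorem 3.** *For distinct laws $\mu\in\mathcal M$ and $\nu\in\mathcal R$, the following statements are equivalent.*

1. *Every proper criterion satisfies $\rho(\mu)\le\rho(\nu)$.*
2. *Every strictly proper criterion satisfies $\rho(\mu)<\rho(\nu)$.*
3. *The relation $\mu\lhd\nu$ holds.*

*Moreover, a function on $\mathcal R$ is the restriction of a proper criterion if and only if it is non-decreasing for $\lhd$.*

No calibration is assumed here. Two forecasts whose CRPS laws lie in $\mathcal R$, with tails of the same order and different means, are ranked in the same way by all strictly proper criteria. Table 1 lists some consequences. For each negative entry, one can increase the functional while lowering the mean and keeping the order of the tail.

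**Table 1.** Propriety on $\mathcal R$ of functionals of the CRPS distribution.

| Functional | Proper |
|---|---|
| Mean | yes, strictly |
| Tail index $\limsup_{u\to0}\log Q_\mu(u)/\log(1/u)$ | yes, not strictly |
| Tail constant $\limsup_{u\to0}u^{\gamma}Q_\mu(u)$, $0\le\gamma<1$ | no |
| Quantile or expected shortfall at a level in $(0,1)$ | no |
| Moment of order $r>0$, $r\neq1$ | no |

### 3.3. Consequences for the forecaster tail behavior

The tail index of the CRPS is thus a legitimate criterion, and it is not a function of the mean. However, it describes the size of the largest forecast errors, which is different from the tail of the forecast. The next result extends the negative result of Taillardat et al. (2023) from the mean CRPS to every proper functional of its distribution.

**Corollary 2.** *Let $G$ be the ideal forecast, let $F$ be a competitor whose CRPS law lies in $\mathcal R$, and let $0<\delta<\mathbb E\|F-G\|^2$. Any competitor $F'$ with $\|F'-G\|^2\le\delta$ almost surely is ranked at least as well as $F$ by every proper criterion, and strictly better by every strictly proper one. For any law $H$ with a finite mean and an infinite upper endpoint, such an $F'$ can be chosen almost surely tail equivalent to $H$.*

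This applies even if $F$ has exactly the right tail and differs from $G$ only slightly, on a bounded interval.

The benchmark of Taillardat et al. (2023), called Model GE, can be settled in the same way. Let $0<\gamma<1$, let $\Delta$ be gamma distributed with shape and rate $1/\gamma$, and let $Y$ be exponential with rate $\Delta$, given $\Delta$. The forecasters are the ideal one, the generalized Pareto climatology, their mixtures, and the "extremists", who multiply the ideal scale by a constant larger than one.

**Corollary 3.** *In Model GE, any two of these forecasters with different mean CRPS are ranked by every strictly proper criterion as they are by the mean CRPS.*

For $\gamma=1/4$, Table 2 of Taillardat et al. places the extremist with factor $1.8$ behind the climatology, although only the former has the correct conditional tail regime. No proper functional of the CRPS distribution can reverse this ranking.

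## 4. Discussion

The theory of proper scoring rules usually takes the expectation as its starting point. We have shown that, under the continuity assumptions of Section 2, both the proper score and its expectation follow from two requirements: each forecast case is summarized by one number, and honesty is strictly optimal. For the CRPS distribution, giving up continuity adds only the order of magnitude of its tail as a reason to overturn the mean.

One might hope to protect another index by checking calibration first. The proof of Theorem 2 limits this hope. It uses only competitors that depart from the ideal forecast with arbitrarily small probability, and whose joint law of score and observation is exactly that of some calibrated forecast. No check based on this law can exclude them. Our results do not, however, address indices that are only required to respect information among exactly calibrated forecasts.

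The results also show which assumptions a verification method for tails can usefully relax. It may record several numbers per case and assess calibration, as in Allen et al. (2025). It may instead let the scored quantity change with the sample size, as in Bladt and Øhlenschlæger (2026). We leave open the description of proper criteria for vector-valued statistics, and the extension of Theorem 3 beyond $\mathcal R$, in particular to tail index one.

## Appendix A. Proof of Theorem 1

Statement 1 clearly implies statement 2. Statement 3 implies statement 1 by taking $\rho(m)=\int\varphi_y(s)\,dm(s,y)$. It remains to show that 2 implies 3, and to prove uniqueness.

For $s,t\in J_y$, call $\langle s,t\rangle_y=\delta_{(t,y)}-\delta_{(s,y)}$ a *dipole*, and let $V$ be the vector space spanned by the dipoles. The linear forms on $V$ are the maps

$$\varphi(v)=\int\varphi_y(s)\,dv(s,y),$$

where the functions $\varphi_y$ are arbitrary and are determined up to additive constants. For $p,q\in\mathcal P$, put

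$$
\Lambda(q,p)=\sum_y p_y\,\delta_{(S_y(q),y)},\qquad D(p,q)=\Lambda(q,p)-\Lambda(p,p)=\sum_y p_y\langle S_y(p),S_y(q)\rangle_y .
$$

Let $C\subset V$ be the set of finite non-empty sums $\sum_l c_lD(p^l,q^l)$ with $c_l>0$ and $p^l\ne q^l$.

Suppose that the atoms of $\mathcal A$ have probabilities $w_l$, and that $G=p^l$ and $F=q^l$ on atom $l$. Then $m_F-m_G=\sum_l w_lD(p^l,q^l)$. Thus $S$ is identifying if and only if $0\notin C$. Likewise, the rule $\varphi_y(S_y(p))$ is proper if and only if $\varphi\ge0$ on $C$, and strictly proper if and only if $\varphi>0$ on $C$.

**Lemma 1.** *If $0\notin C$, there are continuous, strictly monotone functions $\varphi_y$ such that $C=\{v\in V:\varphi(v)>0\}$.*

The lemma gives statement 3. It also gives uniqueness, because a linear form that is non-negative on $\{\varphi>0\}$ is a non-negative multiple of $\varphi$.

*Proof of the lemma.* Write $u\prec v$ if $v-u\in C$, and $u\preceq v$ if $u\prec v$ or $u=v$. Since $0\notin C$, this is a partial order, compatible with sums and positive multiples.

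*Step 1: the statistic provides coordinates.* For $i\ne j$, call $(p,q)$ an $(i,j)$-pair if $p\ne q$ and $S_y(p)=S_y(q)$ for all $y\notin\{i,j\}$. For such a pair, set

$$
a=\langle S_i(p),S_i(q)\rangle_i,\qquad b=\langle S_j(q),S_j(p)\rangle_j,\qquad d=p_iq_j-p_jq_i .
$$

Both $D(p,q)=p_ia-p_jb$ and $D(q,p)=q_jb-q_ia$ belong to $C$. Hence

$$
\frac{q_i}{q_j}\,a\ \prec\ b\ \prec\ \frac{p_i}{p_j}\,a, \tag{A.1}
$$

$$
d\,a=q_jD(p,q)+p_jD(q,p)\succ0,\qquad d\,b=q_iD(p,q)+p_iD(q,p)\succ0. \tag{A.2}
$$

In particular, $a$, $b$ and $d$ are non-zero. Two distinct forecasts therefore differ in at least two of the values $S_y$. So, for each $j$, the continuous map $\Pi_j:p\mapsto(S_y(p))_{y\ne j}$ is injective. By invariance of domain, it is a homeomorphism from $\mathcal P$ onto an open subset of $\mathbb R^{n-1}$. Each $J_y$ is thus an open interval.

*Step 2: orientation.* Fix $i\neq j$ and a forecast. In the chart $\Pi_j$, let the coordinate $i$ vary over a small open interval while the others stay fixed. This gives a continuous arc $s\mapsto p(s)$, any two points of which form an $(i,j)$-pair. Since $d\ne0$, the function $p_i(s)/p_j(s)$ is injective, hence strictly monotone. By (A.2), there is a sign $\epsilon$ such that $\epsilon\langle s,t\rangle_i\succ0$ for all $s<t$ in this interval.

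Such intervals cover $J_i$, and overlapping ones have the same sign. By connectedness, there is a single sign $\epsilon_i$. It applies to all $s<t$ in $J_i$, since a dipole is a finite sum of short ones. Replacing $S_i$ by $\epsilon_iS_i$, we may assume that

$$\langle s,t\rangle_y\succ0\iff s<t .$$

We call these dipoles *positive*. By (A.2), in an $(i,j)$-pair, $S_i(p)<S_i(q)$ holds if and only if $S_j(p)>S_j(q)$.

*Step 3: all positive dipoles are comparable.* For $u,v\succ0$, write $u\asymp v$ if $u\preceq Kv$ and $v\preceq Ku$ for some $K>0$. This is an equivalence relation, and its classes are closed under addition.

Fix distinct $i,j,k$ and a forecast $p^0$. In the chart $\Pi_k$, let the coordinates $i$ and $j$ vary over small open intervals $B_i\ni S_i(p^0)$ and $B_j\ni S_j(p^0)$, the others staying fixed. We choose these intervals so that the resulting forecasts $p(s,r)$ remain in a compact subset of $\mathcal P$. The function $f(s,r)=S_k(p(s,r))$ is continuous, and it is strictly decreasing in each variable by Step 2. For $s<t$ and $r<r'$, (A.1) gives

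$$
\langle s,t\rangle_i\asymp\langle f(t,r),f(s,r)\rangle_k,\qquad \langle r,r'\rangle_j\asymp\langle f(s,r'),f(s,r)\rangle_k. \tag{A.3}
$$

Take $s<s_0<t$ in $B_i$ and $r<r'$ in $B_j$. The compact interval $[f(s_0,r'),f(s_0,r)]$ is covered by the open intervals $(f(t,x),f(s,x))$, $r\le x\le r'$. Choose a finite subcover, indexed by $x_1,\dots,x_L$. Subdividing at all the endpoints shows that

$$
\langle f(s_0,r'),f(s_0,r)\rangle_k\ \preceq\ \sum_{l=1}^L\langle f(t,x_l),f(s,x_l)\rangle_k .
$$

With (A.3), this yields $\langle r,r'\rangle_j\preceq K\langle s,t\rangle_i$ for some $K$. The roles of $i$ and $j$ can be exchanged. Hence all positive dipoles in $B_i$ and in $B_j$ belong to one class.

The class of short positive dipoles is therefore locally constant on $J_i$, hence constant, and it is the same for $i$ and $j$. By addition, it contains all positive dipoles.

*Step 4: existence of a scale.* Fix a positive dipole $e$. By Step 3, every $v\in V$ satisfies $-Ke\preceq v\preceq Ke$ for some $K$. Therefore

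$$N(v)=\inf\{\lambda\in\mathbb R:v\preceq\lambda e\}$$

is finite and sublinear, and $N(\pm e)=\pm1$. Call a linear form $\varphi\le N$ a *state*. By the Hahn–Banach theorem, for each $v$ there is a state with $\varphi(v)=N(v)$.

A state satisfies $\varphi(e)=1$ and is non-negative on $C$. By Step 3, it is positive on every positive dipole. Its functions $\varphi_y$ are thus strictly increasing.

They are also continuous. Suppose that $\varphi_i$ has a jump at $s_0$, and use the construction of Step 3 with $S_i(p^0)=s_0$. By (A.1), there is $c>0$ such that

$$
\varphi_k(f(s,r))-\varphi_k(f(t,r))\ge c\,\{\varphi_i(t)-\varphi_i(s)\}
$$

for all $s<s_0<t$ in $B_i$ and all $r\in B_j$. Then $\varphi_k$ has a jump at each of the uncountably many points $f(s_0,r)$. This is impossible for a monotone function.

*Step 5: uniqueness of the scale.* Let $\varphi$ and $\psi$ be states, and put $g_y=\psi_y\circ\varphi_y^{-1}$. This is an increasing function on an open interval. For an $(i,j)$-pair, (A.1) shows that both $\varphi(b)/\varphi(a)$ and $\psi(b)/\psi(a)$ lie between $q_i/q_j$ and $p_i/p_j$. Fix $p$ and let $q\to p$ along the arc of Step 2. Then

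$$
\frac{\psi(b)/\varphi(b)}{\psi(a)/\varphi(a)}\longrightarrow1 .
$$

The numerator and denominator are difference quotients of $g_j$ and $g_i$, and each of $S_i$ and $S_j$ parametrizes the arc. Hence $g_i$ has derivative $\lambda$ at $\varphi_i(S_i(p))$ if and only if $g_j$ has derivative $\lambda$ at $\varphi_j(S_j(p))$.

By Lebesgue's theorem, $g_1$ has a finite derivative $\lambda$ at some point. Let $E$ be the non-empty set of forecasts $p$ at which these equivalent properties hold for this $\lambda$. It is a union of level sets of $S_1$, and also a union of level sets of $S_2$. Given two points in an open box of the chart $\Pi_3$, some point of the box shares its value of $S_1$ with the first and its value of $S_2$ with the second. So each such box is contained in $E$ or disjoint from it. By connectedness, $E=\mathcal P$.

Thus $g_y'\equiv\lambda$ for every $y$, and $\psi=\lambda\varphi$. Evaluating at $e$ gives $\lambda=1$.

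*Step 6: description of $C$.* Since the state $\varphi$ is unique, $N=\varphi$. If $\varphi(v)>0$, then $N(-v)<0$. Hence $v\succeq\lambda e$ for some $\lambda>0$, and $v\in C$.

Conversely, write $T(p)=(\varphi_y(S_y(p)))_y$. This rule is continuous and proper. Suppose that $p\cdot T(q)=p\cdot T(p)$. Let $z$ have coordinates summing to zero, and put $r=p+\varepsilon z$ for small $\varepsilon>0$. Propriety gives

$$r\cdot T(r)\le r\cdot T(q),\qquad p\cdot T(r)\ge p\cdot T(p)=p\cdot T(q).$$

Subtracting and letting $\varepsilon\to0$, we obtain $z\cdot T(p)\le z\cdot T(q)$ for every such $z$. So $T(p)-T(q)$ is a constant vector. Its scalar product with $p$ vanishes, hence $T(p)=T(q)$, and $p=q$ by Step 1. Thus $\varphi>0$ on $C$. $\square$

**Infinite outcome sets.** Suppose that $S(p,y)$ is defined for finitely supported $p$, and is continuous in the weights as long as $p_y>0$. Suppose also that it is identifying on each finite set $A$ with $|A|\ge3$. Denote the corresponding objects by $\mathcal P^A$, $J^A_y$, $\varphi^A$ and $T^A$.

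Let $y\in A\subset B$. The open interval $J_y^A$ lies in the closure of $J_y^B$, hence in $J_y^B$. For $p\in\mathcal P^A$ and $q,r\in\mathcal P^B$, put $p^\varepsilon=(1-\varepsilon)p+\varepsilon r$. Two uses of propriety give

$$(1-\varepsilon)\,p\cdot T^B(p^\varepsilon)+\varepsilon\, r\cdot T^B(r)\le p^\varepsilon\cdot T^B(q).$$

Let $\varepsilon\to0$, and then let $q$ tend to a point of $\mathcal P^A$. This shows that $\varphi^B$ defines a proper rule on $\mathcal P^A$, so its restriction is a positive multiple of $\varphi^A$. After normalization on one fixed dipole, these linear forms are consistent. They define a single family $(\varphi_y)$.

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\mathcal I_\pi$ be the convex set of finite mixtures $\sum_l w_l\Lambda(p^l,p^l)$ with $\sum_l w_lp^l=\pi$. These are the laws $m_F$ of ideal, or equivalently calibrated, forecasts with climatology $\pi$. Write $\varphi(m)=\int\varphi_y(s)\,dm(s,y)$, so that $\varphi(m_F)=\mathbb E\,T(F,Y)$.

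Let $m,m'\in\mathcal I_\pi$ satisfy $\varphi(m)<\varphi(m')$. They have the same second marginal, so $m'-m\in V$. By Lemma 1,

$$m'-m=\sum_l c_lD(p^l,q^l),\qquad c_l>0,\quad p^l\ne q^l .$$

Choose $\theta>0$ so small that $\pi-\theta\sum_l c_lp^l$ has positive coordinates. Write this vector as $wr$, with $w>0$ and $r\in\mathcal P$. Then

$$\kappa=\theta\sum_l c_l\Lambda(p^l,p^l)+w\Lambda(r,r)$$

belongs to $\mathcal I_\pi$. For $0<\varepsilon<1$ and $0\le t\le1$, set

$$m_t=(1-\varepsilon)\{(1-t)m+tm'\}+\varepsilon\kappa .$$

Let $L\ge1/(\varepsilon\theta)$ be a multiple of three, and let $j\in\{0,\dots,L-1\}$. The law $m_{j/L}$ is that of the ideal forecast in a prediction space which has, for each $l$, an atom of probability $\varepsilon\theta c_l$ on which $G=p^l$. Split off from this atom a part of probability $(1-\varepsilon)c_l/L$, with the same conditional law of $Y$. Let the competitor issue $q^l$ on this part, for each $l$, and $G$ elsewhere. Its law is

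$$m_{j/L}+\frac{1-\varepsilon}{L}\sum_l c_lD(p^l,q^l)=m_{(j+1)/L}.$$

Propriety therefore gives

$$\rho(m_0)\le\rho(m_{1/L})\le\dots\le\rho(m_1). \tag{B.1}$$

As $\varepsilon\to0$, mixture-continuity yields $\rho(m)\le\rho(m')$.

Suppose next that $\varphi(m)=\varphi(m')$. Replace one component $\Lambda(p,p)$ of $m$ by the average of $\Lambda(p+z,p+z)$ and $\Lambda(p-z,p-z)$, where $z\ne0$ and $p\pm z\in\mathcal P$. This gives $m''\in\mathcal I_\pi$, and $\varphi(m'')<\varphi(m)$ by strict propriety of $T$. Apply the first case to $(1-t)m+tm''$ and $m'$, and let $t\to0$. This completes the proof of (3).

Finally, let $\rho$ be strictly proper and $\varphi(m)<\varphi(m')$. All inequalities in (B.1) are then strict. For small $\varepsilon$, we have $\varphi(m)<\varphi(m_{1/3})$ and $\varphi(m_{2/3})<\varphi(m')$. Hence

$$\rho(m)\le\rho(m_{1/3})<\rho(m_{2/3})\le\rho(m').\qquad\square$$

*Proof of Corollary 1.* Choose finite-valued functions $Y_k$ of $Y$ with $\mathbb E|Y_k-Y|\to0$. For large $k$, the law $\pi_k$ of $Y_k$ has at least three atoms. Let $F$ be calibrated, let $\mathcal A_k$ be finite $\sigma$-algebras increasing to $\sigma(F)$, and put $F_k=\mathcal L(Y_k\mid\mathcal A_k)$. Then

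$$
\mathbb E\,W_1(F_k,F)\le\mathbb E|Y_k-Y|+\int\mathbb E\big|\mathbb E[F(x)\mid\mathcal A_k]-F(x)\big|\,dx\longrightarrow0 .
$$

Indeed, the integrand tends to zero by martingale convergence, and it is bounded by the integrable function $2\min\{\mathbb P(Y\le x),\mathbb P(Y>x)\}$. From (1),

$$|\mathrm{CRPS}(F_k,Y_k)-\mathrm{CRPS}(F,Y)|\le2W_1(F_k,F)+|Y_k-Y| .$$

So the law of $(\mathrm{CRPS}(F_k,Y_k),Y_k)$ converges to $m_F$ in $W_1$.

To obtain forecasts with full support, replace each value $p$ of $F_k$ by $(1-\varepsilon_k)p+\varepsilon_k\pi_k$, keep its probability, and draw the observation from it. This gives a law $m^k\in\mathcal I_{\pi_k}$. If $\varepsilon_k\to0$ fast enough, then $m^k\to m_F$. Construct $m'^k\to m_{F'}$ in the same way, with the same $\pi_k$.

Suppose that $F$ has a strictly smaller mean CRPS than $F'$. The same then holds for $m^k$ and $m'^k$ when $k$ is large. On the support of $\pi_k$, the CRPS is continuous and strictly proper, so Theorem 2 applies with $T=\mathrm{CRPS}$. It gives $\rho(m^k)\le\rho(m'^k)$, and we pass to the limit.

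If the means are equal and positive, replace $m_F$ by $(1-t)m_F+t\,\delta_0\otimes\pi$ and let $t\to0$. This mixture is the law of a calibrated forecaster who is told $Y$ with probability $t$. If both means vanish, then $m_F=m_{F'}$. $\square$

## Appendix C. Proof of Theorem 3

For $\mu,\nu\in\mathcal M$, write $\mu\to\nu$ if, in some prediction space, the ideal forecast has CRPS law $\mu$ and a competitor has CRPS law $\nu$. Write $\mu\Rightarrow\nu$ if a finite chain of such steps leads from $\mu$ to $\nu$. A criterion is proper exactly when it is non-decreasing for $\Rightarrow$. We shall prove that, for $\mu\in\mathcal M$ and $\nu\in\mathcal R$,

$$\mu\Rightarrow\nu\quad\text{if and only if}\quad\mu=\nu\ \text{ or }\ \mu\lhd\nu . \tag{C.1}$$

### C.1. Necessity

Consider one step. Put $Z=F-\mathbf 1\{Y\le\cdot\}$, so that $\mathbb E[Z\mid\mathcal A]=F-G$. The square roots of the ideal and competing scores are $A=\|Z-\mathbb E[Z\mid\mathcal A]\|$ and $B=\|Z\|$. Hence

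$$\mathbb EB^2=\mathbb EA^2+\mathbb E\|F-G\|^2,\qquad A\le B+\mathbb E[B\mid\mathcal A]. \tag{C.2}$$

By the first relation, the mean increases strictly at each step that changes the law.

For a random variable $X\ge0$ with upper quantile function $Q_X$, we have

$$\int_0^uQ_X=\sup\{\mathbb E[XW]:0\le W\le1,\ \mathbb EW\le u\}.$$

This quantity is monotone and subadditive in $X$, and conditional expectation does not increase it. By (C.2), $\int_0^uQ_A\le2\int_0^uQ_B$. If $\mu\Rightarrow\nu$ in $N$ steps and $\nu$ satisfies (5), it follows that, for $u\le u_0$,

$$
u\sqrt{Q_\mu(u)}\le\int_0^u\sqrt{Q_\mu}\le2^N\int_0^u\sqrt{Q_\nu}\le\frac{2^N\sqrt K}{1-\gamma/2}\,u\sqrt{Q_\nu(u)} .
$$

Thus $Q_\mu=O(Q_\nu)$, which proves the direct implication in (C.1).

### C.2. Three elementary operations

For non-negative square-integrable variables, write $A\rightsquigarrow B$ if $\mathcal L(A^2)\to\mathcal L(B^2)$.

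*(a) Raising.* If $A\le B$, then $A\rightsquigarrow B$. Given $(A,B)=(a,b)$, take $G=\frac12\delta_0+\frac12\delta_{4a^2}$ and $F=\frac12\delta_0+\frac12\delta_{4b^2}$. Their scores are $a^2$ and $b^2$ at both possible observations. In particular, $\to$ is reflexive, so any chain can be lengthened.

*(b) Gluing.* Partition the probability space into countably many events. Suppose that, conditionally on each event, $A$ leads to $B$ in at most $N$ steps. Then the same holds unconditionally. It suffices to mix the prediction spaces at each step and to include the index of the event in $\mathcal A$. By (C.2), all intermediate mean scores are at most $\mathbb EB^2$.

*(c) Exchange.* Let $A$ take finitely many values, and let $h>0$. Let $E_+$ and $E_-$ be disjoint events such that $A>0$ on $E_+$, $A\ge h$ on $E_-$, and

$$\mathbb E[A\mathbf 1_{E_+}]=\mathbb E[A\mathbf 1_{E_-}]=w>0 .$$

Then $A\rightsquigarrow A+h\mathbf 1_{E_+}-h\mathbf 1_{E_-}$.

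To see this, fix $a>0$ and $b\ge h$. Let $Y=(a+b)^2$ with probability $a/(a+b)$, and $Y=0$ otherwise. The ideal forecast scores $a^2$ with probability $b/(a+b)$, and $b^2$ with probability $a/(a+b)$. The competitor that gives probability $(a+h)/(a+b)$ to the upper point scores $(a+h)^2$ and $(b-h)^2$ on the same two events.

Now put $\alpha_a=\mathbb P(E_+,A=a)$ and $\beta_b=\mathbb P(E_-,A=b)$. Use the pair $(a,b)$ with probability $(a+b)\alpha_a\beta_b/w$. The total mass moved from $a$ to $a+h$ is $\sum_b b\,\alpha_a\beta_b/w=\alpha_a$. Similarly, the mass moved from $b$ to $b-h$ is $\beta_b$. The remaining mass is left unchanged, using (a).

### C.3. Bounded scores

**Lemma 2.** *For each $\eta>0$ there is an integer $N(\eta)$ with the following property. If $A$ and $B$ take values in $[0,M]$ and $\mathbb EB^2-\mathbb EA^2\ge\eta M^2>0$, then $A$ leads to $B$ in at most $N(\eta)$ steps.*

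*Proof.* We may assume that the probability space is atomless and, by rescaling the observations, that $M=1$. Choose an integer $k$ with $h=1/k\le\eta/7$. Put

$$A'=h(\lfloor A/h\rfloor+1),\qquad B'=h\lfloor B/h\rfloor,\qquad \Phi(X)=\mathbb E[B'^2-X^2]-h\,\mathbb E|B'-X| .$$

We have $A'^2-A^2\le3h$, $B^2-B'^2\le2h$ and $|B'-A'|\le2$. Hence $\Phi(A')\ge\eta-7h\ge0$.

First raise $A$ to $X=A'$. Then repeat the following operation as long as both $\{X<B'\}$ and $\{X>B'\}$ have positive probability. Choose $E_+\subset\{X<B'\}$ and $E_-\subset\{X>B'\}$ with $\mathbb E[X\mathbf 1_{E_+}]=\mathbb E[X\mathbf 1_{E_-}]$, in such a way that at least one inclusion is an equality. Replace $X$ by $X+h\mathbf 1_{E_+}-h\mathbf 1_{E_-}$.

The variable $X$ stays on the lattice $h\mathbb Z$, between $A'$ and $B'$. So $X\ge A'>0$ on $E_+$ and $X\ge h$ on $E_-$, and (c) applies. Each operation lowers by $h$ the essential supremum of $(B'-X)_+$ or of $(X-B')_+$, and raises neither. The procedure therefore stops after at most $2k+2$ operations.

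In one operation, the integrand of $\Phi$ changes by $-2hX$ on $E_+$ and by $2hX$ on $E_-$. So $\Phi$ is constant. If the final variable satisfied $X\ge B'$ almost surely and $\mathbb P(X>B')>0$, we would have $\Phi(X)<0$. Hence $X\le B'\le B$ almost surely, and one more use of (a) concludes. $\square$

### C.4. Unbounded scores

Let $\nu\in\mathcal R$ and $\mu\lhd\nu$. The tail has to be lowered at infinitely many scales in finitely many steps. We treat all scales simultaneously, and compensate a decrease at each scale by an increase at a less extreme one.

On $(0,1)$ with Lebesgue measure, put $A=\sqrt{Q_\mu}$ and $B=\sqrt{Q_\nu}$. Let $I_k=(2^{-k-1},2^{-k}]$ and $b_k=B(2^{-k})$, so that $b_k\le B$ on $I_k$. By (5) and $Q_\mu=O(Q_\nu)$, there are $c\ge1$ and $k_1$ such that, for $k\ge k_1$ and $j\ge0$,

$$A\le c\,b_k\ \text{ on } I_k,\qquad 0<b_{k+j}^2\le K2^{\gamma j}b_k^2 .$$

Since $\gamma<1$, we can fix an integer $\ell\ge1$ such that

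$$4c^2b_{k+\ell}^2\le2^{\ell-1}b_k^2\qquad\text{for all }k\ge k_1. \tag{C.3}$$

Then choose $k_0\ge k_1$ so large that

$$(4c^2+1)\int_0^{2^{-k_0}}B^2<\bar\nu-\bar\mu . \tag{C.4}$$

Split each $I_k$ into two halves $I_k'$ and $I_k''$. Transform $A$ in three stages, leaving it unchanged wherever nothing is specified.

1. For every $k\ge k_0$, raise the value on $I_k$ to $cb_k$.
2. For every $k\ge k_0$, lower the value on $I'_{k+\ell}$ from $cb_{k+\ell}$ to $0$, and raise the value on $I_k''$ from $cb_k$ to $2cb_k$.
3. For every $k\ge k_0+\ell$, lower the value on $I''_{k+\ell}$ from $2cb_{k+\ell}$ to $0$, and raise the value on $I_k'$ from $0$ to $b_k$.

The first stage is an instance of (a). In each of the other two, the pairs of intervals attached to different $k$ are disjoint. Within a pair, the raised interval is $2^\ell$ times as long as the lowered one. The square of the variable increases by at least $b_k^2$ on the former. By (C.3), all squares involved are at most $M_k^2=2^{\ell-1}b_k^2$. Conditionally on the pair, the second moment therefore increases by at least

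$$\frac{2^\ell b_k^2-2^{\ell-1}b_k^2}{2^\ell+1}=\frac{M_k^2}{2^\ell+1}.$$

Lemma 2 applies with $\eta=1/(2^\ell+1)$, which does not depend on $k$. The variable obtained after each stage is at most $\max(A,2cB)$, hence square-integrable. By (b), each stage takes finitely many steps.

Call the resulting variable $X$. It equals $A$ on $(2^{-k_0},1)$, is at most $2cB$ on $(0,2^{-k_0}]$, and is at most $B$ on $(0,2^{-k_0-2\ell}]$. On $\Omega'=(2^{-k_0-2\ell},1)$, both $X$ and $B$ are bounded, and (C.4) gives

$$\int_{\Omega'}(B^2-X^2)\ge\bar\nu-\bar\mu-(4c^2+1)\int_0^{2^{-k_0}}B^2>0 .$$

Apply Lemma 2 on $\Omega'$ and (a) on its complement, and glue. Thus $\mu\Rightarrow\nu$, and (C.1) is proved.

### C.5. End of the proof

If $\mu\lhd\nu$, then $\mu\Rightarrow\nu$, and at least one step of the chain changes the law. This gives statements 1 and 2.

Conversely, let $\chi$ be the indicator of $\{\nu'\in\mathcal M:\mu\Rightarrow\nu'\}$. It is a proper criterion, and $\nu'\mapsto\bar\nu'+(\bar\nu+1)\chi(\nu')$ is a strictly proper one. Since $\chi(\mu)=1$, each of statements 1 and 2 forces $\chi(\nu)=1$. By (C.1), $\mu\lhd\nu$.

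It follows that the restriction of a proper criterion to $\mathcal R$ is non-decreasing for $\lhd$. Conversely, let $\rho$ be such a function on $\mathcal R$, and define

$$\tilde\rho(\nu')=\sup\{\rho(\mu):\mu\in\mathcal R,\ \mu\Rightarrow\nu'\},\qquad\nu'\in\mathcal M,$$

with $\sup\emptyset=-\infty$. This criterion is non-decreasing for $\Rightarrow$, hence proper. By (C.1), it agrees with $\rho$ on $\mathcal R$. $\square$

## Appendix D. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Let $\mu_0$, $\mu$ and $\nu$ be the CRPS laws of $G$, $F'$ and $F$. By (C.2), $\bar\mu\le\bar\mu_0+\delta<\bar\nu$. The triangle inequality in (1) gives $\sqrt{Q_\mu}\le\sqrt{Q_{\mu_0}}+\sqrt\delta$. Since $\mu_0\to\nu$, (C.1) gives $Q_{\mu_0}=O(Q_\nu)$. Also, $Q_\nu$ is bounded away from zero near $0$. Hence $\mu\lhd\nu$, and Theorem 3 applies.

For the last assertion, let $G_j$ be the image of $G$ under $x\mapsto\min(x,j)$. The forecast $(1-1/j)G_j+H/j$ has survival function $(1-H)/j$ beyond $j$, so it is tail equivalent to $H$. As $j\to\infty$, it converges to $G$ in $W_1$, hence for $\|\cdot\|$. Take for $F'$ the first of these forecasts that lies within $\sqrt\delta$ of $G$. This choice is $\mathcal A$-measurable. $\square$

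*Proof of Corollary 3.* Both $\mathbb P(Y>x)$ and $\mathbb P(1/\Delta>x)$ are of order $x^{-1/\gamma}$ as $x\to\infty$. Each forecast $F$ of the benchmark is supported on $[0,\infty)$ and has mean at most $c(1+1/\Delta)$ for some constant $c$. Therefore

$$\mathrm{CRPS}(F,Y)\le\int|x-Y|\,dF(x)\le Y+c(1+1/\Delta),$$

and the survival function of the score is $O(x^{-1/\gamma})$.

For the lower bound, (1) gives

$$\sqrt{\mathrm{CRPS}(F,y)}+\sqrt{\mathrm{CRPS}(F,y')}\ge\sqrt{|y-y'|}.$$

Given $\Delta$, the set of $y$ with $\mathrm{CRPS}(F,y)\le1/(4\Delta)$ thus has diameter at most $1/\Delta$. Its conditional probability is at most $1-e^{-1}$, so

$$\mathbb P\{\mathrm{CRPS}(F,Y)>x\}\ge e^{-1}\,\mathbb P(1/\Delta\ge4x).$$

The upper quantile functions of all these scores are therefore of exact order $u^{-\gamma}$. Their laws belong to $\mathcal R$, and among them $\lhd$ is the strict order of the means. Theorem 3 concludes. $\square$
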